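# An Order Barrier and a Resonance Effect in Trust Region Rosenbrock Methods for Gradient Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo, Kelley, Liao and Tam control the time step of a second order Rosenbrock method for gradient systems by a trust region ratio test. We ask which Rosenbrock methods this control keeps from stalling away from stationary points. Under a condition on the stability function $R$, they are exactly the methods whose step depends only on the current gradient and Hessian. The highest order of a method that never stalls is two. For analytic objectives, a positive acceptance threshold, and stalls at points with a nonsingular Hessian, the answer depends on the two factors that shrink and enlarge the time step. If the ratio of their logarithms is rational, the order barrier remains. If it is irrational, a method with $R(\infty)\neq1$ avoids such stalls if and only if it takes a fixed multiple of the Newton step when the time step is infinite. Such methods exist for every order. Finally, the original second order method converges on all $C^2$ strongly convex functions with condition number at most $\sqrt2$, and this bound is sharp.

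**Keywords:** Trust region method, Rosenbrock method, gradient system, spurious fixed point, order barrier.

## 1. Introduction

A stationary point of $f\in C^2(\mathbb R^n)$ can be sought by integrating the gradient system

$$\frac{dx(t)}{dt}=-\nabla f(x(t)),\qquad x(0)=x_0. \tag{1.1}$$

When only the equilibrium matters, the time step may be chosen by comparing the actual decrease of $f$ with that of its quadratic model. Higham [6] proved global convergence of the linearized implicit Euler method under such a control. Luo, Kelley, Liao and Tam [9] applied the idea to a second order Rosenbrock method. Their Theorem 3.1 says that, along a subsequence, the gradient tends to zero either at the iterates or at an internal stage. They interpret this as convergence to an equilibrium. We will see that the second alternative can occur alone, even for a strongly convex quartic in one variable.

Their control makes sense for every Rosenbrock method, which raises a question. *For which Rosenbrock methods does it find stationary points, and how high can their order be?*

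Spurious fixed points of integrators are well known (see [4, 7]), as are extraneous fixed points of higher order root finders (see [13]). Hairer, Iserles and Sanz-Serna [4] characterized the Runge-Kutta methods that have none at constant step size and obtained order barriers for them. Aves, Griffiths and Higham [2] asked whether local error control removes spurious fixed points, and constructed problems on which it does not. Our question is modelled on these two papers. Their results do not answer it, because a trust region control enforces descent and may send the time step to infinity. General trust region theory (see [3, 11]) does not answer it either. It needs a Cauchy decrease relative to a radius that cannot collapse, whereas in [9] the length of the computed step serves as the radius. Yuan's example of nonconvergence [14] has a different cause, namely a zero acceptance threshold, and it still has a stationary accumulation point.

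We call a method *linear* if its step depends only on the current gradient and Hessian. We call it *Newtonian* if this holds for an infinite time step. The control is *resonant* if the logarithms of its factors for rejected and very successful steps have a rational ratio. Marquardt's factors $10$ and $1/10$ (see [10]) are resonant, while the factors $10$ and $1/2$ of [9] are not. We prove the following.

a) Every method that is not linear, and hence every method of order at least three, converges to a nonstationary point on some analytic problem. Linear methods satisfying (3.1) below never stall, and one of them has order two.

b) Under a resonant control, every method that is not linear fails on a polynomial, from an interval of starting points, at a point with positive second derivative.

c) Every method that is not Newtonian fails in the same way under any choice of factors.

d) Under a nonresonant control with a positive acceptance threshold, a Newtonian method with $R(\infty)\ne1$ can stall on an analytic function only at a point with a singular Hessian. In particular it minimizes every strongly convex analytic function. Any method of order at least two can be made Newtonian without losing order, changing $R$, or evaluating more gradients.

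The proof of d) uses an irrational rotation in the sequence of time steps. The arithmetic of update factors also matters in pattern search, although there it is rationality that is needed (see [1]). Our barrier concerns the control of [9]; Section 5 gives an additional test that removes it.

Section 2 states the algorithm and describes a run that fails. Section 3 proves a)–d). Section 4 finds the sharp condition number bound for the method of [9], and Section 5 contains some remarks. All norms are Euclidean, and "analytic" means real analytic on all of $\mathbb R^n$.

## 2. Trust region Rosenbrock methods

Let $g=\nabla f(x)$, $G=\nabla^2f(x)$ and $\lambda=1/h$, where $h$ is the time step. In transformed variables (see [5], Section IV.7), an $r$-stage Rosenbrock method for (1.1) reads

$$(G+c_{ii}\lambda I)u_i=-\nabla f\Big(x+\sum_{j<i}a_{ij}u_j\Big)-\lambda\sum_{j<i}c_{ij}u_j,\qquad s(x,\lambda)=\sum_{i=1}^r b_iu_i. \tag{2.1}$$

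We always assume that $c_{ii}>0$ and that the method is consistent, that is, $b^TC^{-1}\mathbf 1=1$ for the lower triangular matrix $C=(c_{ij})$. Induction on $i$ then gives

$$\lambda s(x,\lambda)\to-\nabla f(x)\quad\text{as }\lambda\to\infty,\text{ uniformly for bounded }x. \tag{2.2}$$

Put $c=\min_i c_{ii}$. A pair $(x,\lambda)$ is *admissible* if $\lambda\ge0$ and $G+c\lambda I\succ0$. The step is continuous on the set of admissible pairs.

Let $s^q$ be the step obtained by replacing $\nabla f(x+v)$ with $g+Gv$ in (2.1). If $R$ is the stability function and $\varphi(z)=(R(z)-1)/z$, then $\varphi(0)=1$, and diagonalizing $G$ gives

$$s^q(x,\lambda)=-\lambda^{-1}\varphi(-G/\lambda)g,\qquad s^q(x,0)=-(1-R(\infty))G^{-1}g. \tag{2.3}$$

**Definition 2.1** *The method is* linear *if $s=s^q$ for all $f$ and all admissible pairs. It is* Newtonian *if this holds for all $f$ and all admissible pairs with $\lambda=0$.*

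A linear method has order at most two. Indeed, it takes the same step from $x=0$ for $f'=1$ and for $f'=1+x^2$. The exact solutions $-t$ and $-\tan t$ differ by $t^3/3+O(t^5)$.

**Algorithm 2.2** ***Trust region control of a Rosenbrock method***

**Step 0: Initialization.** Choose $x_0$, $\lambda_0>0$ and constants
$$0<\tau<1,\qquad 0\le\eta_0<\eta_1\le\eta_2<1,\qquad 0<\gamma_1<1,\qquad \gamma_0,\gamma_2>1.$$
Set $k=0$.

**Step 1: Model.** Let $g_k=\nabla f(x_k)$, $G_k=\nabla^2f(x_k)$ and $q_k(s)=g_k^Ts+\frac12s^TG_ks$. Stop if $g_k=0$.

**Step 2: Trial step.** If $(x_k,\lambda_k)$ is admissible, let $s_k=s(x_k,\lambda_k)$. Otherwise set $\rho_k=-1$ and go to Step 4.

**Step 3: Ratio.** If $s_k\ne0$ and
$$-q_k(s_k)\ge\tau\|g_k\|\min\{\|s_k\|,\|g_k\|/\|G_k\|\}, \tag{2.4}$$
let $\rho_k=(f(x_k+s_k)-f(x_k))/q_k(s_k)$. Otherwise let $\rho_k=-1$.

**Step 4: Acceptance.** Let $x_{k+1}=x_k+s_k$ if $\rho_k>0$ and $\rho_k\ge\eta_0$. Otherwise let $x_{k+1}=x_k$.

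**Step 5: Update.** Let
$$\lambda_{k+1}=\begin{cases}\gamma_0\lambda_k,&\rho_k<\eta_0,\\ \gamma_2\lambda_k,&\eta_0\le\rho_k<\eta_1,\\ \lambda_k,&\eta_1\le\rho_k<\eta_2,\\ \gamma_1\lambda_k,&\rho_k\ge\eta_2,\end{cases}$$
and return to Step 1 with $k+1$ in place of $k$.

The control of [9] has $\eta_0=0$ and $\gamma_0=10$. We have added the convention that a zero step, whose ratio is undefined, is rejected. The control is *resonant* if $\log\gamma_1/\log\gamma_0$ is rational.

An infinite run *stalls* if $\{x_k\}$ is bounded and $\inf_k\|g_k\|>0$. It stalls *at $\bar x$* if moreover $x_k\to\bar x$. Such a stall is *nondegenerate* if $\nabla^2f(\bar x)$ is nonsingular. Since $f(x_k)$ is nonincreasing, a run on a strongly convex function that does not stall reaches the minimizer or converges to it.

The next two lemmas use standard trust region arguments (compare [3, 9]).

**Lemma 2.3** *Let $B$ be a compact set on which $\nabla f\ne0$. There is $\varepsilon>0$ such that the following hold whenever $x_k\in B$ and $0<\|s_k\|\le\varepsilon$. If (2.4) is satisfied, then $\rho_k>\eta_2$. If $-g_k^Ts_k\ge\frac{1+\tau}2\|g_k\|\|s_k\|$, then (2.4) is satisfied strictly.*

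**Proof.** Let $\|\nabla f\|\ge\delta>0$ on $B$, and let $M>0$ bound $\|\nabla^2f\|$ within distance one of $B$. For $\|s_k\|\le\min\{1,\delta/M\}$ the minimum in (2.4) is $\|s_k\|$. Then (2.4) and Taylor's theorem give $|\rho_k-1|\le M\|s_k\|/(\tau\delta)$. The second claim follows from $-q_k(s_k)\ge-g_k^Ts_k-\frac12M\|s_k\|^2$. □

In one variable, therefore, every sufficiently short downhill step from $B$ is accepted and multiplies $\lambda_k$ by $\gamma_1$.

**Lemma 2.4** *Suppose that a run stalls, and let $K=\{k:\rho_k\ge\eta_2\}$. Then $\{\lambda_k\}$ is bounded, $K$ is infinite, and $s_k\to0$ along $K$. If $\eta_0>0$, then $\{x_k\}$ converges and $\lambda_{k+1}=\gamma_0\lambda_k$ for all large $k\notin K$.*

**Proof.** Apply Lemma 2.3 to the closure of $\{x_k\}$. By (2.2), $k\in K$ whenever $\lambda_k$ exceeds a fixed constant. Hence $\{\lambda_k\}$ is bounded.

Let $\eta=\eta_0$ if $\eta_0>0$, and $\eta=\eta_1$ otherwise. The set $J=\{k:\rho_k\ge\eta\}$ contains $K$. It is infinite, since otherwise $\lambda_k\to\infty$. With $\delta$ and $M$ as above,
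$$\sum_{k\in J}\eta\tau\delta\min\{\|s_k\|,\delta/M\}\le\sum_k\big(f(x_k)-f(x_{k+1})\big)<\infty.$$
Thus $\sum_{k\in J}\|s_k\|<\infty$, and $J\setminus K$ is finite by Lemma 2.3. If $\eta_0>0$, then $J$ is exactly the set of accepted steps, which gives the last assertion. □

## 3. The convergence analysis

We begin with the positive results. For linear methods we use the condition

$$R(z)\ne1\quad\text{for all }z\in[-\infty,c],\ z\ne0, \tag{3.1}$$

where a pole at $c$ is allowed.

**Theorem 3.1** *(i) If the method is linear and satisfies (3.1), then no run stalls for any $f\in C^2(\mathbb R^n)$.*

*(ii) Let $f$ be analytic, and let the control be nonresonant with $\eta_0>0$. For any method, a run that stalls does so at a point $\bar x$ with $\nabla^2f(\bar x)\succeq0$. If the stall is nondegenerate, then $s(\bar x,0)=0$. In particular, a Newtonian method with $R(\infty)\neq1$ has no nondegenerate stall.*

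**Proof.** (i) The function $(1+|z|)|\varphi(z)|$ is continuous and positive on $(-\infty,c)$. By (3.1), its limits at both ends are positive or infinite. It therefore has a lower bound $\sigma>0$, and (2.3) yields
$$\|s_k\|\ge\frac{\sigma\|g_k\|}{\lambda_k+\|G_k\|}.$$
In a run that stalls, this contradicts Lemma 2.4.

(ii) By Lemma 2.4, $x_k\to\bar x$ with $\nabla f(\bar x)\ne0$. Put $\bar G=\nabla^2f(\bar x)$ and write $K=\{k_1<k_2<\cdots\}$. The same lemma gives, for all large $j$,

$$\log\lambda_{k_{j+1}}\equiv\log\lambda_{k_j}+\log\gamma_1\pmod{\log\gamma_0}. \tag{3.2}$$

This is an irrational rotation of the circle $\mathbb R/(\log\gamma_0)\mathbb Z$. Every point of the circle is therefore a cluster point of the sequence.

Assume that $\inf_k\lambda_k>0$. Then $\{\lambda_{k_j}\}$ lies in a compact subset of $(0,\infty)$. Its set $\Omega$ of cluster points is mapped onto the circle by the logarithm, so $\Omega$ is uncountable. Let $\lambda_*$ be the least $\lambda\ge0$ with $\bar G+c\lambda I\succeq0$. Admissibility gives $\Omega\subset[\lambda_*,\infty)$. Since $s_k\to0$ along $K$, the function $s(\bar x,\cdot)$ vanishes on $\Omega\setminus\{\lambda_*\}$. It is analytic on $(\lambda_*,\infty)$, and so vanishes identically there. This contradicts (2.2).

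Hence $\inf_k\lambda_k=0$. Because $\lambda_k$ decreases only for $k\in K$, and then by a fixed factor, $\lambda_k\to0$ along a subsequence of $K$. Admissibility now gives $\bar G\succeq0$. If $\bar G\succ0$, continuity gives $s(\bar x,0)=0$. By (2.3), this is impossible for a Newtonian method with $R(\infty)\ne1$. □

For the converse results we take $n=1$. We first show that a zero of $s(\cdot,0)$ can attract the algorithm.

**Lemma 3.2** *Let $f\in C^3(\mathbb R)$, $f'(\bar x)>0$ and $f''(\bar x)>0$. Suppose that*
$$s(\bar x,0)=0,\qquad 0<\kappa:=-s_x(\bar x,0)<1-\gamma_1. \tag{3.3}$$
*Then, for small $\varepsilon>0$, every run that starts in*
$$V=\{(x,\lambda):0<x-\bar x<\varepsilon,\ 0<\lambda<\varepsilon(x-\bar x)\}$$
*stalls at $\bar x$.*

**Proof.** The function $s$ is $C^1$ near $(\bar x,0)$. With $e=x-\bar x$, it follows that $s(x,\lambda)/e\to-\kappa$ uniformly on $V$ as $\varepsilon\to0$. For small $\varepsilon$ we thus have
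$$\gamma_1e<e+s(x,\lambda)<(1-\kappa/2)e\quad\text{on }V.$$
The step is short and downhill, so it is accepted and $\lambda$ becomes $\gamma_1\lambda$. Since $\gamma_1\lambda<\varepsilon\gamma_1e<\varepsilon(e+s)$, the new pair lies in $V$. Induction completes the proof. □

We would like to produce such zeros by prescribing $f'$ at the stage points. However, stages can coincide for every $f$, and their contributions can cancel. Stages belonging to different time steps can also coincide, as they do in extrapolation methods. We introduce a formal notation to handle this.

Let $\mathcal A$ be the space of real rational functions of $(\lambda,\mu)$ that are homogeneous of degree $-1$ and whose denominators are products of factors $\mu+t\lambda$ with $t>0$. If $\alpha\in\mathcal A$ is nonzero, then $\alpha(\lambda,1)$ has finitely many zeros and tends to zero as $\lambda\to\infty$.

*Expressions* are defined recursively. The empty sum $O$ is an expression of depth zero. Every finite formal sum
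$$Y=\sum_W Y_W[W],\qquad Y_W\in\mathcal A,$$
over previously formed expressions $W$ is an expression. The symbols $[W]$ of distinct expressions are independent. The *support* of $Y$ is $\{W:Y_W\ne0\}$. The *depth* of $Y\neq O$ is one more than the greatest depth in its support. Values are defined by $O(x,\lambda)=0$ and
$$Y(x,\lambda)=\sum_WY_W\big(\lambda,\nabla^2f(x)\big)\,\nabla f\big(x+W(x,\lambda)\big).$$

The recursion

$$Y_i=\sum_{j<i}a_{ij}U_j,\qquad U_i=-\frac{[Y_i]+\lambda\sum_{j<i}c_{ij}U_j}{\mu+c_{ii}\lambda},\qquad S=\sum_ib_iU_i \tag{3.4}$$

produces an expression $S$ whose value is $s(x,\lambda)$. If its support is contained in $\{O\}$, the step depends only on $g$ and $G$. Thus, for a method that is not linear, the support of $S$ contains an expression other than $O$.

Putting $\lambda=0$ in (3.4), with coefficients in $\mathbb R\mu^{-1}$ instead of $\mathcal A$, produces an expression $S^0$ with value $s(x,0)$. Its support contains an expression other than $O$ if the method is not Newtonian.

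**Lemma 3.3** *(i) Suppose that the method is not linear. Let $0<t_1<\cdots<t_L$ and real numbers $v_l,w_l$ be given. There are $\Lambda>0$ and a coercive polynomial $f$, with $f'(0)=f''(0)=1$, such that*
$$s(0,t_l\Lambda)=v_l,\qquad s_x(0,t_l\Lambda)=w_l,\qquad l=1,\dots,L.$$

*(ii) If the method is not Newtonian, then $s(0,0)$ and $s_x(0,0)$ can be prescribed by a polynomial with the same properties.*

**Proof.** (i) For $t>0$ define recursively
$$D_tY=\sum_WY_W(t\lambda,\mu)[D_tW].$$
These maps preserve depth and satisfy $D_tD_{t'}=D_{tt'}$ and $(D_tY)(x,\lambda)=Y(x,t\lambda)$.

If $t\ne1$, then $D_t$ fixes only $O$. Indeed, if $D_tY=Y$, then $D_t$ permutes the finite support of $Y$. Some power $D_{t^N}$ with $N\ge1$ fixes each of its elements, so $Y_W(t^N\lambda,1)=Y_W(\lambda,1)$. Since $Y_W(\lambda,1)\to0$ at infinity, every $Y_W$ is zero.

We can therefore choose $Z\neq O$ of maximal depth in the support of $S$ such that no $D_tZ$ with $t>1$ is in that support. Put $S_l=D_{t_l}S$ and $Z_l=D_{t_l}Z$. The matrix with entries $B_{jl}=(S_j)_{Z_l}$ is lower triangular with nonzero diagonal.

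Let $\mathcal T$ be the smallest set that contains the supports of all $S_l$ and the support of each of its own elements. It is finite and contains $O$. By maximality of depth, no $Z_l$ lies in the support of an element of $\mathcal T$.

We now evaluate all coefficients at $(\Lambda,1)$. For all but finitely many $\Lambda>0$, we have $B_{ll}\ne0$ and $1+(Z_l)_O\ne0$ for every $l$, and the linear forms
$$\xi_Y=\sum_WY_Wp_W,\qquad Y\in\mathcal T,$$
in real variables $p_W$ are pairwise distinct. Fix such a $\Lambda$. Choosing $p$ outside finitely many hyperplanes and scaling, we make the numbers $\xi_Y$ distinct, with $p_O=1$. Note that $\xi_O=0$. The forms do not involve the $p_{Z_l}$. Since $B$ is invertible, we may reset these variables so that
$$\sum_Y(S_j)_Yp_Y=v_j,\qquad j=1,\dots,L.$$
If $f''(0)=1$ and $f'(\xi_Y)=p_Y$ for all $Y\in\mathcal T$, induction on depth gives $Y(0,\Lambda)=\xi_Y$. Hence $s(0,t_j\Lambda)=v_j$.

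Prescribe also $f'''(0)=T$, $f''(\xi_{Z_l})=H_l$, and $f''(\xi_Y)=0$ for all other $Y\ne O$. The derivative of $x+Z_l(x,\Lambda)$ at zero is

$$\chi_l=1+(Z_l)_O+T\sum_W\partial_\mu(Z_l)_W\,p_W, \tag{3.5}$$

and

$$s_x(0,t_j\Lambda)=(S_j)_O+T\sum_Y\partial_\mu(S_j)_Y\,p_Y+\sum_lB_{jl}\chi_lH_l. \tag{3.6}$$

For $T=0$ every $\chi_l$ is nonzero, so the $H_l$ can be chosen to make (3.6) equal to $w_j$. Hermite interpolation gives a polynomial with all these data. Adding $\prod_{Y\in\mathcal T}(x-\xi_Y)^{2N}$ with $N$ large makes it coercive and preserves the data.

(ii) Repeat the argument with $L=1$, $\Lambda=0$ and $S_1=S^0$, taking any $Z_1$ of maximal depth in the support. The coefficients are multiples of $1/\mu$, so the linear forms are distinct and $B_{11}\ne0$. Formula (3.5) becomes $\chi_1=1+(Z_1)_O-T\xi_{Z_1}$. Since $\xi_{Z_1}\ne0$, we can choose $T$ with $\chi_1\ne0$. The rest is unchanged. □

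**Theorem 3.4** *Fix any constants in Algorithm 2.2, and let $n=1$.*

*(i) If the method is not Newtonian, there is a coercive polynomial for which a nonempty open set of pairs $(x_0,\lambda_0)$ leads to a nondegenerate stall.*

*(ii) If the method is not linear and the control is resonant, there are a coercive polynomial and a value $\lambda_0$ for which an interval of points $x_0$ leads to a nondegenerate stall.*

*(iii) If the method is not linear, some run on an analytic function stalls at a point. There are also a $C^\infty$ function and a value $\lambda_0$ for which this happens from an interval of points $x_0$.*

**Proof.** (i) Prescribe $s(0,0)=0$ and $s_x(0,0)=-(1-\gamma_1)/2$ by Lemma 3.3, and apply Lemma 3.2.

(ii) Write $\gamma_1=\omega^{-\alpha}$ and $\gamma_0=\omega^\beta$, where $\omega>1$ and $\alpha,\beta$ are positive integers. Apply Lemma 3.3 with $t_l=\omega^l$ for $1\le l\le\alpha+\beta$, and with
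$$(v_l,w_l)=(1,0)\ \text{ for }l\le\alpha,\qquad (v_l,w_l)=(0,-\tfrac12)\ \text{ for }l>\alpha.$$
Let $x_k>0$ be small and $\lambda_k=\omega^l\Lambda$. If $l\le\alpha$, then $q_k(s_k)>0$. The step is rejected, and $l$ becomes $l+\beta$. If $l>\alpha$, then $x_k/4<x_k+s_k<3x_k/4$. The step is accepted by Lemma 2.3, and $l$ becomes $l-\alpha$. Thus $l$ stays in $\{1,\dots,\alpha+\beta\}$, infinitely many steps are accepted, and $x_k\to0$.

(iii) Take $Z$ and $\mathcal T$ from the proof of Lemma 3.3 with $L=t_1=1$, and put
$$\xi_Y(\zeta,p)=\sum_WY_W(1,\zeta)p_W.$$
That proof and homogeneity give $z=1/\Lambda>0$, $\sigma>0$ and a vector $p^*$ with $p_O^*=1$ such that, at $(\zeta,p)=(z,p^*)$, the $\xi_Y$ are distinct and

$$|\xi_Y|>\sigma\ \ (Y\ne O),\qquad S_Z(1,\zeta)\ne0,\qquad 1+\zeta Z_O(1,\zeta)\ne0. \tag{3.7}$$

Choose $0<\delta<1/8$ so that these properties persist for $|\zeta/z-1|\le3\delta$ and $\max_Y|p_Y-p_Y^*|\le\delta$. Set
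$$\lambda_k=\gamma_1^k\lambda_0,\qquad x_k=z\lambda_k,\qquad r_k=\sigma/\lambda_k-1,$$
with $\lambda_0$ so small that $x_0\le\delta$ and $r_0\ge1$.

We construct $f'$ as a limit of real polynomials $P_k$, starting from $P_0=1+x^2/2$. The difference $P_{k+1}-P_k$ will be bounded by $2^{-k-1}\delta$ on the complex disc $|x|\le r_k$. It will vanish with its derivative on a finite set $E_k$, where $\{0\}=E_0\subset E_1\subset\cdots$.

Suppose that $P_k$ is constructed. By the maximum principle, $P_k=P_0+x^2\psi$ with $|\psi|\le\delta$ on the unit disc. Cauchy's estimate gives $|\psi'(x_k)|\le2\delta$. Hence
$$|P_k(x_k)-1|<\delta,\qquad |\zeta_k/z-1|\le3\delta,\quad\text{where }\zeta_k=P_k'(x_k)/\lambda_k.$$
Choose $p$ within $\delta$ of $p^*$ in each coordinate so that the points
$$X_Y=x_k+\xi_Y(\zeta_k,p)/\lambda_k,\qquad Y\ne O,$$
avoid $E_k$. Only finitely many hyperplanes are excluded, so $p_O$ can be taken arbitrarily close to $P_k(x_k)$. The $X_Y$ are distinct, satisfy $|X_Y|>r_k$, and do not depend on $p_Z$. Reset $p_Z$ so that

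$$\lambda_k^{-1}\sum_YS_Y(1,\zeta_k)p_Y=x_{k+1}-x_k. \tag{3.8}$$

Let $E_{k+1}$ consist of $E_k$, $x_k$ and the $X_Y$. Note that $x_k\notin E_k$.

We correct $P_k$ in two steps. First add $(p_O-P_k(x_k))Q$. Here $Q$ is a polynomial, fixed before $p$ is chosen, with double zeros on $E_k$, $Q(x_k)=1$ and $Q'(x_k)=0$. Then, for each $Y\neq O$, add the multiple of $(x/X_Y)^NQ_Y$ that gives the value $p_Y$ at $X_Y$. Here $Q_Y(X_Y)=1$, and $Q_Y$ has double zeros at the other points of $E_{k+1}$. For $p_O$ close to $P_k(x_k)$ and $N$ large, the total correction has the required bound. This defines $P_{k+1}$.

Since $r_k\to\infty$, the $P_k$ converge to an entire function $f'$. It satisfies $f'(0)=1$ and $f''(x_k)=\zeta_k\lambda_k>0$, and it takes all the prescribed values. By (3.8), $s(x_k,\lambda_k)=x_{k+1}-x_k$. Lemma 2.3 applies to these downhill steps for all $k\ge k_0$, say. The run started at $(x_{k_0},\lambda_{k_0})$ therefore stalls at zero.

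For the last claim, consider the step $k=k_0$. The points $x_k$ and $X_Y$ of this step are isolated in $\bigcup_jE_j$. Modify $f'$ smoothly in small neighborhoods of them, so that it equals its tangent line near $x_k$ and the constant $p_Y$ near $X_Y$. The map $x\mapsto x+Z(x,\lambda_k)$ then has derivative $1+\zeta_kZ_O(1,\zeta_k)\ne0$ at $x_k$. No stage point in $\mathcal T$ depends on the values of $f'$ near $X_Z$. Since $S_Z(1,\zeta_k)\ne0$, we can redefine those values smoothly so that $x+s(x,\lambda_k)=x_{k+1}$ for all $x$ near $x_k$. The changes in $f'$ can be made uniformly small, so (2.4) and $\rho_k>\eta_2$ persist. Later steps are unaffected. □

It remains to see how restrictive the Newtonian property is. It costs neither order nor linear stability.

**Theorem 3.5** *Let (2.1) have order $p\ge2$, and define*

$$\hat s=s-\big[G(G+c_{11}\lambda I)^{-1}\big]^{p-2}(s-s^q). \tag{3.9}$$

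*Then $\hat s$ is a Newtonian method of the form (2.1) with order at least $p$. It has the same stability function as $s$, and uses the same gradient evaluations and coefficient matrices. Consequently, Newtonian methods with $R(\infty)=0$ exist with arbitrarily high order.*

**Proof.** For smooth $f$ we have $u_i=O(h)$. The gradient in (2.1) thus differs from its linearization by $O(h^2)$, and induction gives $s-s^q=O(h^3)$. The matrix in brackets is $O(h)$, so $\hat s-s=O(h^{p+1})$. On quadratic functions $\hat s=s$. At $\lambda=0$ the matrix is $I$, so $\hat s=s^q$.

To verify the form (2.1), put $A_i=G+c_{ii}\lambda I$, and let $v$ be a linear combination of existing stage vectors. We may append the stages $A_iu=-g$ and $A_iu'=-g-\lambda v$. The span of the stage vectors then contains
$$A_i^{-1}g,\qquad \lambda A_i^{-1}v,\qquad GA_i^{-1}v=v-c_{ii}\lambda A_i^{-1}v.$$
Finitely many such operations produce the stages of $s^q$ and then (3.9).

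Finally, extrapolation of the linearly implicit Euler method with $j=1,\dots,p$ substeps has order $p$ (see [5], Section IV.9). Each substep solves $(G+j\lambda I)u=-\nabla f(y)$ and replaces $y$ by $y+u$, so this method has the form (2.1). Its stability function is a linear combination of the functions $(1-z/j)^{-j}$, which vanish at infinity. Apply (3.9) to it. □

Theorems 3.1 and 3.4 together give the classification.

**Corollary 3.6** *Consider Algorithm 2.2 with a method (2.1).*

*(i) Assume (3.1). No run on any $C^2$ function stalls if and only if the method is linear. The same holds with analytic functions in place of $C^2$ functions.*

*(ii) Assume (3.1) and a resonant control. No run on any analytic function has a nondegenerate stall if and only if the method is linear.*

*(iii) Assume $R(\infty)\ne1$, $\eta_0>0$ and a nonresonant control. No run on any analytic function has a nondegenerate stall if and only if the method is Newtonian.*

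The necessity statements need no assumption on $R$. Hence the order is at most two in (i) and (ii), and the next section shows that two is attained. In (iii) the order is unbounded by Theorem 3.5.

## 4. The second order method

Let $\theta=1-\sqrt2/2$ and $a=\theta/\sqrt2$. The method of [9] is

$$(\lambda I+\theta G)d=-g,\qquad(\lambda I+\theta G)s=-\nabla f(x+ad). \tag{4.1}$$

It has the form (2.1) with $u_1=\theta d$, $u_2=\theta s$ and $c=1/\theta$. Here
$$\varphi(z)=\frac{1-\theta^2z}{(1-\theta z)^2},\qquad R(\infty)=0,$$
and (3.1) holds because $1/\theta^2>c$. Replacing $\nabla f(x+ad)$ by $g+aGd$ gives the method (3.9) with $p=2$. This is a linear method of order two, and it never stalls by Theorem 3.1(i).

For (4.1) itself, we can say exactly how much the curvature may vary.

**Theorem 4.1** *Use (4.1) in Algorithm 2.2, with any choice of constants, and let $0<m\le M$.*

*(i) If $M/m\le\sqrt2$ and $f\in C^2(\mathbb R^n)$ satisfies $mI\preceq\nabla^2f\preceq MI$ everywhere, then every run reaches the minimizer or converges to it.*

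*(ii) If $M/m>\sqrt2$, there is $f\in C^\infty(\mathbb R)$ with $m\le f''\le M$ for which a nonempty open set of pairs $(x_0,\lambda_0)$ leads to a stall.*

**Proof.** (i) Suppose that a run stalls. Lemma 2.4 gives a cluster point $(\bar x,\bar\lambda)$ with $\bar\lambda\ge0$, $\nabla f(\bar x)\ne0$ and $s(\bar x,\bar\lambda)=0$. Then $d\ne0$ and $\nabla f(\bar x+ad)=0$. Put $\phi(t)=d^T\nabla^2f(\bar x+tad)d$. From (4.1),
$$0=d^T\nabla f(\bar x+ad)=-\bar\lambda\|d\|^2+a\int_0^1\big(\phi(t)-\sqrt2\,\phi(0)\big)\,dt.$$
The integrand is continuous and nonpositive, and it is negative at $t=0$. This is a contradiction.

(ii) In one variable,
$$s(x,0)=-\frac{f'(y(x))}{\theta f''(x)},\qquad y(x)=x-\frac{f'(x)}{\sqrt2f''(x)}.$$
If $f'(0)=0$ and $y(\bar x)=0$, then $s(\bar x,0)=0$, and the number $\kappa$ in (3.3) is

$$\kappa=\frac{f''(0)\,y'(\bar x)}{\theta f''(\bar x)},\qquad\text{where }y'=\theta+\frac{f'f'''}{\sqrt2(f'')^2}. \tag{4.2}$$

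Scaling $f$ does not change $s(x,0)$, so we may assume that $m<1$ and $M>\sqrt2$. Take $f'(0)=0$, and choose a smooth $f''$ with values in $[m,M]$ such that
$$f''(0)=f''(1)=1,\qquad\int_0^1f''(t)\,dt=\sqrt2,\qquad f'''(1)=-\theta(1+\gamma_1)/2.$$
Then $y(1)=0$ and $\kappa=(1-\gamma_1)/2$. Lemma 3.2 applies with $\bar x=1$. □

An explicit example is
$$f(x)=x^4-10x^3+70x^2,$$
which has $f''\ge65$ and its only stationary point at zero. Here $y(x)=xP(x)/(\sqrt2f''(x))$, where
$$P(x)=(12\sqrt2-4)x^2-(60\sqrt2-30)x+140(\sqrt2-1).$$
The discriminant is $\Delta=5360\sqrt2-7580\in(0.18,0.19)$. The larger root $\bar x$ lies in $(2.1,2.2)$, and $P'(\bar x)=\sqrt\Delta$. By (4.2),
$$0<\kappa=\frac{140\,\bar x\sqrt\Delta}{(\sqrt2-1)f''(\bar x)^2}<\frac{140\cdot2.2\cdot0.44}{0.41\cdot65^2}<0.08.$$
With the value $\gamma_1=1/2$ recommended in [9], an open set of runs therefore converges to $\bar x\approx2.131$, where $f'\approx200.8$. Every step is accepted with $\rho_k>\eta_2$, and the internal stage converges to the true minimizer.

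The default $\lambda_0=\min\{\|g_0\|,10\}$ of [9] does not prevent such failures. The run on $Nf$ with $\lambda_0=10$ has the same iterates as the run on $f$ with $\lambda_0=10/N$. For large $N$, it stalls from an interval of starting points.

## 5. Final remarks

Failure of the Newtonian property is often easy to recognize. Suppose that $r\ge2$ and $b_ra_{21}a_{32}\cdots a_{r,r-1}\ne0$. At $\lambda=0$, the expression $Y_i$ in (3.4) then has depth $i-1$, so $Y_r$ lies in the support of $S^0$. The proof of Theorem 3.4(i) applies to every such method, including the two-stage formula that advances the solution in **ode23s** [12].

One can also change the control instead of the method. Suppose that Step 3 additionally requires
$$\|s_k\|\ge\frac{\tau\|g_k\|}{\lambda_k+\|G_k\|}.$$
By (2.2) this holds for large $\lambda_k$, so Lemma 2.4 remains valid. Its conclusion now excludes stalling for every method (2.1) and every $C^2$ function. This test supplies the lower bound on the radius on which the classical theory rests (see [3, 11]). Corollary 3.6 identifies the methods that can do without it.

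Two questions remain open. We do not know whether analyticity and $\eta_0>0$ are both needed in Theorem 3.1(ii). Also, the functions of Theorem 3.4 need not be convex, and those of part (iii) use unbounded stage points. We have not classified the methods that converge on all smooth strongly convex functions.
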